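\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title[2-Gromov--Wasserstein distance between smooth measures]{Sample Complexity for the 2-Gromov--Wasserstein Distance between Smooth Measures}
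\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Leung, Okada and Wong showed that the plug-in estimator of the squared $2$-Gromov--Wasserstein distance converges at the rate $n^{-2/(d\vee4)}(\log n)^{\mathbf 1_{\{d=4\}}}$, where $d$ is the smaller ambient dimension. We construct a single estimator that attains this rate for all measures on unit cubes and, on classes of unknown smoothness $s>0$, attains the rate
\[
n^{-\min\{\frac12,\frac{s+2}{s+d}\}}(\log n)^{\mathbf 1_{\{s=d-4\}}}.
\]
For $d\geq5$ this is a polynomial improvement for every $s>0$, and the rate is parametric once $s>d-4$. It is minimax optimal up to one logarithmic factor, whereas the plug-in estimator remains at $n^{-2/d}$ on the same classes. The densities may vanish, and nothing is assumed about optimal couplings or potentials. The proof rests on a localized entropy bound for the nearly optimal points of a min--max dual problem, which we derive from a variance inequality for concave functions with close approximate supergradients.
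\end{abstract}
\maketitle

\section{Introduction}

The Gromov--Wasserstein (GW) distance of M\'emoli~\cite{Mem} measures how well two distributions, possibly on different spaces, can be matched without distorting pairwise distances. For compactly supported probability measures $\mu$ on $\R^{d_x}$ and $\nu$ on $\R^{d_y}$, the $2$-GW distance $D_2$ is given by
\[
D_2^2(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\dis(\gamma),\qquad
\dis(\gamma):=\iint\bigl(\|x-x'\|-\|y-y'\|\bigr)^2\,d\gamma(x,y)\,d\gamma(x',y'),
\]
where $\Pi(\mu,\nu)$ is the set of couplings. We ask how accurately $D_2^2(\mu,\nu)$ can be estimated from $n$ independent observations of each measure.

Let $d=d_x\wedge d_y$. Zhang et al.~\cite{ZGMS} treated the $(2,2)$-GW distance, in which the pairwise distances are squared, and obtained the plug-in rate $n^{-2/(d\vee4)}$, with a logarithm when $d=4$. Paliy~\cite{Pal} extended the upper bound to even exponents. For $D_2$ itself, Leung, Okada and Wong~\cite[Theorem~1.1]{LOW} proved
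\begin{equation}\label{eq:LOW}
\E\bigl|D_2^2(\widehat\mu_n,\widehat\nu_n)-D_2^2(\mu,\nu)\bigr|\leq Cn^{-2/(d\vee4)}(\log n)^{\mathbf 1_{\{d=4\}}},
\end{equation}
and they later covered general exponents and Riemannian manifolds~\cite{LOW2}. In the $(2,2)$ case, Kato and Wang~\cite{KW1,KW2} allowed unbounded supports and proved minimax lower bounds. The upper bounds in these works concern the plug-in estimator, and none is faster than $n^{-2/d}$ for measures with densities in dimension $d\geq5$.

In classical optimal transport (OT), smoothness of the marginals is known to help. Niles-Weed and Berthet~\cite{NWB} studied density estimation in Wasserstein distance, and the exponent $(s+2)/(s+d)$ appears in their bounds for the loss $W_2^2$ when the density may vanish. Liang~\cite{Lia} considered estimation of $W_1$. For the quadratic cost, the fast rates for transport maps and costs in~\cite{DGS,HR,MBNW} rely on regularity of the Brenier potential. No such regularity theory is available for $D_2$. Moreover, $D_2^2$ is an infimum of OT problems over an infinite-dimensional family of costs, and the infimum may be attained at many of them.

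\subsection{Main result and proof overview}
We show that smoothness nevertheless improves \eqref{eq:LOW}, and that a finite amount of it gives the parametric rate. By symmetry, translation and a common rescaling, we assume
\[
d=d_x\leq d_y,\qquad \X=[0,1]^d,\qquad\Y=[0,1]^{d_y}.
\]
For $s>0$ and $L\geq1$, let $\cM_s(L)$ consist of the pairs $(\mu,\nu)\in\cP(\X)\times\cP(\Y)$ with the following properties.
\begin{enumerate}
\item[(A)] The measure $\mu$ has a density $f$ with $\|f\|_{C^s}\leq L$ and
\begin{equation}\label{eq:flat}
f(x)\leq2f(x')+L\|x-x'\|^s\qquad(x,x'\in\X).
\end{equation}
\item[(B)] For some $1\leq m\leq d_y$, we have $\nu=G_\sharp(g\,du)$, where $g$ is a probability density on $[0,1]^m$ and $G:[0,1]^m\to\Y$, with $\|g\|_{C^{sm/d}}\leq L$ and $\|G\|_{C^{(s+2)m/d}}\leq L$.
\end{enumerate}
For $s=0$ we impose nothing: $\cM_0(L):=\cP(\X)\times\cP(\Y)$.

If $d_x=d_y$, then (B) holds whenever $\nu$ has a $C^s$ density. If $d_x<d_y$, it covers $C^s$ densities on an unknown parametrized $d$-dimensional $C^{s+2}$ surface, as well as $C^{sd_y/d}$ densities on $\Y$. Up to the value of $L$, inequality \eqref{eq:flat} is automatic for $s\leq1$. It holds for $s\leq2$ if $f$ has a nonnegative $C^s$ extension to $\R^d$, because then $f(x)+f(2x'-x)\leq2f(x')+C\|x-x'\|^s$. For every $s>1$, it holds if $f^{1/s}$ is Lipschitz (compare the flatness condition of~\cite{RSH}), and in particular if $f$ is bounded away from zero.

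\begin{theorem}[Main result]\label{thm:main}
Let $r_{d,s}(n):=n^{-\min\{\frac12,\frac{s+2}{s+d}\}}(\log n)^{\mathbf 1_{\{s=d-4\}}}$. For each $n\geq2$ there is an estimator $\widehat D_n$, depending only on the samples and the dimensions, such that for all $s\geq0$ and $L\geq1$,
\begin{equation}\label{eq:upper}
\sup_{(\mu,\nu)\in\cM_s(L)}\E\bigl|\widehat D_n-D_2^2(\mu,\nu)\bigr|\leq C\,r_{d,s}(n).
\end{equation}
Conversely, let $s>0$ and $L\geq L_0(s,d_x,d_y)$. For all large $n$,
\begin{equation}\label{eq:lower}
\inf_{\widetilde D_n}\sup_{(\mu,\nu)\in\cM_s(L)}\E\bigl|\widetilde D_n-D_2^2(\mu,\nu)\bigr|\geq c\max\Bigl\{n^{-1/2},\frac{r_{d,s}(n)}{\log n}\Bigr\},
\end{equation}
where the infimum is over all estimators. If also $d\geq5$, the plug-in estimator satisfies
\begin{equation}\label{eq:plugin}
\sup_{(\mu,\nu)\in\cM_s(L)}\E\bigl|D_2^2(\widehat\mu_n,\widehat\nu_n)-D_2^2(\mu,\nu)\bigr|\geq c\,n^{-2/d}.
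\end{equation}
The constants $C,c>0$ depend only on $s,L,d_x,d_y$.
\end{theorem}

At $s=0$, the bound \eqref{eq:upper} is exactly the rate \eqref{eq:LOW}, so $\widehat D_n$ keeps the guarantee of~\cite{LOW} for arbitrary measures. For $d\geq5$ and every $s>0$, the exponent is strictly larger. For example, when $d=8$, the rate $n^{-1/4}$ becomes $n^{-1/3}$ at $s=1$, $n^{-2/5}$ at $s=2$, and $n^{-1/2}$ for $s>4$. By \eqref{eq:lower}, the threshold $d-4$ cannot be lowered.

To prove \eqref{eq:upper}, we rewrite the duality of~\cite{LOW} as
\[
D_2^2(\mu,\nu)=\min_\pi\max_\varphi F(\pi,\varphi),
\]
where $\pi$ indexes a cost and $\varphi$ is a concave potential. At resolution $h$, we restrict both variables to finite sets of log-cardinality $O(h^{-d})$ and solve the empirical problem. A sup-norm net of this size would cause an error of order $h^2$. Keeping the potentials that are optimal for a net of smooth marginals reduces the error to $h^{s+2}$ for $s\leq d-4$ (Proposition~\ref{prop:sieve}).

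For $d\geq5$, a uniform bound on the empirical process over these sets has order $h^{2-d/2}n^{-1/2}$. This leads only to $n^{-(s+2)/(2s+d)}$, which is never parametric. The main step is therefore to localize. We show that the $\eps$-optimal pairs $(\pi,\varphi)$ split into $\exp(O(h^{-d}))$ groups, within each of which the potentials on both spaces have small $L^2$ diameter (Proposition~\ref{prop:local}). We compare only pairs with nearby costs, so uniqueness of the minimizer plays no role. For $s<d-4$, chaining then gives the error $h^{s+2}+h^{2-d}/n$, which is smallest at $h\asymp n^{-1/(s+d)}$. Lepski's method selects $h$ from the data.

For \eqref{eq:lower}, we shift mass within pairs of small smooth bumps. On this family $D_2^2$ is comparable to an $\ell^1$ norm, and we use two priors with matching moments.

\subsection{Organization}
Section~\ref{sec:prelim} lists the known results that we use. Section~\ref{sec:concave} states two lemmas on concave functions, and Section~\ref{sec:dual} applies them to the dual problem. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. The deferred proofs are in Appendices~\ref{app:A}--\ref{app:C}.

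\subsection{Notation}
The empirical measures $\widehat\mu_n,\widehat\nu_n$ come from independent i.i.d.\ samples of size $n$. From now on, the symbol $\lesssim$ and the unsubscripted constants $C,c>0$ involve only $d_x$ and $d_y$; further dependence is shown by subscripts. This distinction matters for adaptation. For $t>0$ and $k=\lceil t\rceil-1$, the norm $\|\cdot\|_{C^t}$ is the maximum of the sup norms of the partial derivatives of order at most $k$ and the $(t-k)$-H\"older constants of those of order $k$. For maps it is taken coordinatewise. Covering numbers are denoted by $\cN$, and $h_j:=2^{-j}$. Hilbert-valued integrals are Bochner integrals. We set $\sgn v=v/\|v\|$ for $v\neq0$ and $\sgn0=0$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Background on optimal transport}
For a continuous cost $c$ on $\X\times\Y$, put $T_c(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma$ and $\varphi^c(y)=\min_x\{c(x,y)-\varphi(x)\}$. Kantorovich duality \cite[Theorem~5.10]{Vil} states that $T_c(\mu,\nu)$ is the maximum of $\int\varphi\,d\mu+\int\varphi^c\,d\nu$ over continuous $\varphi$. Some maximizer satisfies $\varphi(x)=\min_y\{c(x,y)-\varphi^c(y)\}$.

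\subsection{Entropy and maximal inequalities}
We use the following facts.
\begin{enumerate}
\item[(F1)] A uniformly bounded and uniformly Lipschitz class of concave functions on $[0,1]^d$ has sup-norm metric entropy $O(\delta^{-d/2})$ at radius $\delta$ (Bronshtein; see \cite[Corollary~2.7.10]{VW}).
\item[(F2)] If a bounded subset of a Hilbert space has covering numbers $O(\delta^{-V})$, then its closed convex hull has metric entropy $O(\delta^{-2V/(V+2)})$ (\cite{Car}; see also \cite[Theorem~2.6.9]{VW}).
\item[(F3)] Let $T$ be a finite subset of a finite-dimensional Euclidean space with unit ball $B$. Put $\|v\|_T=\max_{t\in T}|\langle t,v\rangle|$ and $W=\E\|\xi\|_T$, with $\xi$ standard Gaussian. Dudley's bound and the dual Sudakov inequality of Pajor and Tomczak-Jaegermann \cite[Sections~11.1 and~3.3]{LT} give, with universal constants,
\[
W\lesssim\max_{t\in T}\|t\|+\int_0^\infty\sqrt{\log\cN(\delta,T,\|\cdot\|)}\,d\delta,
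\qquad\log\cN(\delta,B,\|\cdot\|_T)\lesssim W^2/\delta^2.
\]
\item[(F4)] If $\|u_i\|_{L^2(\mu)}\leq v$ and $\|u_i\|_\infty\leq b$ for $i\leq N$, then \cite[Lemma~19.33]{vdV}
\[
\E\max_{i\leq N}\Bigl|\int u_i\,d(\widehat\mu_n-\mu)\Bigr|\lesssim v\sqrt{\frac{\log(2N)}n}+\frac{b\log(2N)}n.
\]
\item[(F5)] If a function of $2n$ independent variables changes by at most $b/n$ when one variable changes, then it exceeds its mean by $t$ with probability at most $e^{-nt^2/b^2}$ \cite{McD}.
\end{enumerate}

\section{A variance inequality for concave functions}\label{sec:concave}

A concave function may be far from affine on a cube of side $h$, since a kink causes an error of order $h$. The first lemma achieves the error $h^2$ with a comparable number of adapted cells. It is a variant of Dudley's polytope approximation~\cite{Dud}.

\begin{lemma}[Adapted cells]\label{lem:cells}
Let $\varphi$ be concave and $K$-Lipschitz on $\X$, and let $0<h\leq1$. Then $\X$ is the union of at most $C_Kh^{-d}$ convex polytopes with nonempty disjoint interiors and diameter at most $3h$, on each of which $\varphi$ is uniformly within $2h^2$ of an affine function.
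\end{lemma}

On such a cell we can compare two concave functions without any bound on their second derivatives.

\begin{lemma}[Variance inequality]\label{lem:var}
Let $Q\subset\R^d$ be a convex body. Let $\varphi_1,\varphi_2$ be concave Lipschitz functions on $Q$, both uniformly within $\delta>0$ of the same affine function. Let $w,\zeta\geq0$ be bounded Borel functions on $Q$. Suppose that for each $x\in Q$ there are $p_1,p_2\in\R^d$ with $\|p_1-p_2\|\leq\zeta(x)$ and
\begin{equation}\label{eq:super}
\varphi_i(\xi)\leq\varphi_i(x)+\langle p_i,\xi-x\rangle+w(x)\qquad(\xi\in Q,\ i=1,2).
\end{equation}
Then
\[
\min_{a\in\R}\int_Q(\varphi_1-\varphi_2-a)^2\,dx\lesssim\int_Q\bigl(\delta w+(\diam Q)^2\zeta^2\bigr)\,dx.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:A}. The case $\zeta=0$ is closely related to the variance inequality for Brenier potentials of Delalande and M\'erigot~\cite{DM}. The term $\zeta$ lets us compare potentials for different costs, and the factor $\delta$ provides the gain at small scales.

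\section{Duality}\label{sec:dual}

In this section $d\geq4$. The half-space identity \cite[Lemma~3.4]{LOW} shows that, for a large enough constant $A$, the kernels $A-\|x-x'\|$ on $\X$ and $A-\|y-y'\|$ on $\Y$ are positive semidefinite. Hence there are maps $U,V$ into separable Hilbert spaces with
\[
\langle U_x,U_{x'}\rangle=A-\|x-x'\|,\qquad\langle V_y,V_{y'}\rangle=A-\|y-y'\|.
\]
They are bounded and $1/2$-H\"older. For $\pi\in\cP(\X\times\Y)$ with arbitrary marginals $\pi_\X,\pi_\Y$, define
\begin{align*}
M_\pi&:=\int U_x\otimes V_y\,d\pi,\qquad c_\pi(x,y):=-4\int\|x-x'\|\,\|y-y'\|\,d\pi(x',y'),\\
E_\pi(\mu,\nu)&:=\iint\|x-x'\|^2\,d\mu\,d\mu+\iint\|y-y'\|^2\,d\nu\,d\nu-\frac12\int c_\pi\,d\pi\\
&\qquad+2A\Bigl\|\int U\,d(\mu-\pi_\X)\Bigr\|^2+2A\Bigl\|\int V\,d(\nu-\pi_\Y)\Bigr\|^2.
\end{align*}
The cost $c_\pi$ is concave and $K$-Lipschitz in each variable, with $K:=4\sqrt{d_y}$. A supergradient in $x$ is
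\[
p_\pi(x,y):=-4\int\sgn(x-x')\,\|y-y'\|\,d\pi(x',y').
\]
Let $\cF$ be the class of concave $K$-Lipschitz functions on $\X$ that vanish at $0$; it is compact in the sup norm. Write $\varphi^\pi:=\varphi^{c_\pi}$ and
\[
F(\pi,\varphi):=E_\pi(\mu,\nu)+\int\varphi\,d\mu+\int\varphi^\pi\,d\nu.
\]
The following is a reparametrization of the recentered dual formulation of~\cite{LOW}. Costs indexed by a measure on $\X\times\Y$ are also used in~\cite{LOW2}.

\begin{proposition}[Duality]\label{prop:dual}
For all $\gamma\in\Pi(\mu,\nu)$ and $\pi\in\cP(\X\times\Y)$,
\begin{equation}\label{eq:square}
E_\pi(\mu,\nu)+\int c_\pi\,d\gamma=\dis(\gamma)+2\|M_\gamma-M_\pi\|^2.
\end{equation}
Moreover, $\max_{\varphi\in\cF}F(\pi,\varphi)=E_\pi(\mu,\nu)+T_{c_\pi}(\mu,\nu)$, and the minimum of this quantity over $\pi$ is $D_2^2(\mu,\nu)$.
\end{proposition}

The next lemma extends the convex-hull argument of \cite[Lemma~5.5]{LOW} from the costs to their supergradients. Put $\eta:=d/(2d+2d_y)$.

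\begin{lemma}[Entropy of the costs]\label{lem:rho}
There is a pseudometric $\rho$ on $\cP(\X\times\Y)$ such that
\[
\log\cN\bigl(h^{d/2+\eta},\cP(\X\times\Y),\rho\bigr)\lesssim h^{-d}\qquad(0<h\leq1).
\]
For all $\pi,\pi'$, we have $\|M_\pi-M_{\pi'}\|\leq\rho(\pi,\pi')$ and $\|c_\pi-c_{\pi'}\|_\infty\lesssim\rho(\pi,\pi')$. There is also a bounded Borel function $\zeta$ on $\X$ with
\[
\sup_{y\in\Y}\|p_\pi(x,y)-p_{\pi'}(x,y)\|\leq\zeta(x),\qquad\int_\X\zeta^2\,dx\lesssim\rho(\pi,\pi')^2.
\]
\end{lemma}

All results of this section are proved in Appendix~\ref{app:B}. Let $\cG:=\{\varphi^\pi:\varphi\in\cF,\ \pi\in\cP(\X\times\Y)\}$, a uniformly bounded class of $K$-Lipschitz functions. As in the lower complexity adaptation principle~\cite{HSM}, the inequality
\begin{equation}\label{eq:transform}
\|\varphi_1^{\pi_1}-\varphi_2^{\pi_2}\|_\infty\leq\|\varphi_1-\varphi_2\|_\infty+\|c_{\pi_1}-c_{\pi_2}\|_\infty,
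\end{equation}
together with (F1), Lemma~\ref{lem:rho} and $d/2+\eta\geq2$, gives
\begin{equation}\label{eq:entropy}
\log\cN(h^2,\cF,\|\cdot\|_\infty)+\log\cN(h^2,\cG,\|\cdot\|_\infty)\lesssim h^{-d}.
\end{equation}

\subsection{Structure of the nearly optimal pairs}
Define the nonnegative gaps
\[
\Delta(\pi):=\max_{\varphi\in\cF}F(\pi,\varphi)-D_2^2(\mu,\nu),\qquad
\Gamma(\pi,\varphi):=\max_{\varphi'\in\cF}F(\pi,\varphi')-F(\pi,\varphi),
\]
so that
\begin{equation}\label{eq:gaps}
F=D_2^2(\mu,\nu)+\Delta-\Gamma.
\end{equation}
Let $\cT_\eps$ be the set of pairs $(\pi,\varphi)$ with $\Delta+\Gamma\leq\eps$. The following proposition is the main step.

\begin{proposition}[Localized entropy]\label{prop:local}
Let $s\geq0$, $(\mu,\nu)\in\cM_s(L)$ and $\eps>0$. Put
\[
\beta:=\min\{2+s/2,\ d/2+\eta\},\qquad\Lambda:=\sqrt{3^sL},\qquad v_j:=h_j\sqrt\eps+\Lambda h_j^\beta.
\]
There are successively finer partitions $\mathfrak P_0=\{\cT_\eps\},\mathfrak P_1,\dots$ of $\cT_\eps$, with $\log|\mathfrak P_j|\lesssim h_j^{-d}$, such that any two pairs in the same part of $\mathfrak P_j$ satisfy
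\begin{align}
\|\varphi_1-\varphi_2\|_\infty+\|\varphi_1^{\pi_1}-\varphi_2^{\pi_2}\|_\infty&\lesssim h_j^2,\label{eq:supdiam}\\
\|\varphi_1-\varphi_2\|_{L^2(\mu)}+\|\varphi_1^{\pi_1}-\varphi_2^{\pi_2}\|_{L^2(\nu)}&\lesssim v_j.\label{eq:L2diam}
\end{align}
\end{proposition}

The proof uses only \eqref{eq:flat} and $f\leq L$. It requires nothing of $\nu$, because the estimate on $\X$ is carried to $\Y$ along an optimal plan.

\subsection{A finite dual problem}
The H\"older conditions enter through the next approximation result. Put $s_0:=s\wedge(d-4)$.

\begin{proposition}[Finite approximation]\label{prop:sieve}
For every $J\geq0$ there are finite sets $\cA_J\subset\cP(\X\times\Y)$ and $\cF_J\subset\cF$, depending only on $J,d_x,d_y$, such that $\log|\cA_J\times\cF_J|\lesssim h_J^{-d}$ and, for all $s\geq0$, $L\geq1$ and $(\mu,\nu)\in\cM_s(L)$,
\begin{equation}\label{eq:sieve}
\min_{\pi\in\cA_J}\Delta(\pi)+\max_{\pi\in\cA_J}\min_{\varphi\in\cF_J}\Gamma(\pi,\varphi)\lesssim_{s,L}h_J^{s_0+2}.
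\end{equation}
\end{proposition}

\subsection{Further remarks}
\begin{remark}[Scope]
The sets $\cA_J$ and $\cF_J$ are exponentially large, and we make no claim of computational efficiency. The lower bound \eqref{eq:lower} uses densities that vanish and takes $m=d$ in (B). Faster rates may be possible on subclasses, such as densities bounded away from zero, or full-dimensional $\nu$ when $d_y>d_x$. We do not know whether \eqref{eq:flat} can be dropped for all $s$, and we do not close the logarithmic gap for $s\leq d-4$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Proof of upper bound}
For $d\leq3$ we have $r_{d,s}(n)=n^{-1/2}$, and by \eqref{eq:LOW} we may take the plug-in estimator. Assume $d\geq4$. Let $\widehat F$ be $F$ with $(\widehat\mu_n,\widehat\nu_n)$ in place of $(\mu,\nu)$, and define
\[
\widehat D_{n,J}:=\min_{\pi\in\cA_J}\max_{\varphi\in\cF_J}\widehat F(\pi,\varphi),\qquad a_J:=\frac{h_J^{2-d}}n,\qquad J_+:=\min\{J:a_J\geq1\}.
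\]
Fix $(\mu,\nu)\in\cM_s(L)$, and abbreviate $r=r_{d,s}(n)$ and $D_2^2=D_2^2(\mu,\nu)$.

\subsubsection*{Step 1: Admissible resolutions}
We claim that if $J\leq J_+$ and $a_J\geq r$, then
\begin{equation}\label{eq:balance}
h_J^{s_0+2}+n^{-1/2}\sum_{j=0}^Jh_j^{\beta-d/2}\lesssim_s\sqrt{ra_J}.
\end{equation}
Suppose $s<d-4$, so that $s_0=s$ and $\beta=2+s/2<d/2$. The condition $a_J\geq r$ means $h_J\leq n^{-1/(s+d)}$, whence $h_J^{s+2}\leq r$. The second term is $\lesssim_sn^{-1/2}h_J^{(s+4-d)/2}=(h_J^{s+2}a_J)^{1/2}$. Suppose next that $s\geq d-4$. The first term is then $h_J^{d-2}=1/(na_J)\leq1/(nr)\lesssim r$. The sum is bounded if $s>d-4$, and equals $J+1\lesssim\log n$ if $s=d-4$. This proves \eqref{eq:balance}.

Call $J$ \emph{admissible} if $J\leq J_+$ and $a_J\geq C_1r$. By \eqref{eq:balance}, we can choose $C_1=C_1(s,L,d_x,d_y)\geq2$ so that, for admissible $J$, the left side of \eqref{eq:sieve} is at most $a_J$ and
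\begin{equation}\label{eq:adm}
n^{-1/2}\leq\Lambda n^{-1/2}\sum_{j=0}^Jh_j^{\beta-d/2}\leq a_J.
\end{equation}

\subsubsection*{Step 2: Chaining}
Let $J$ be admissible, and let $Z_\eps$ be the maximum of $|\widehat F-F|$ over $(\cA_J\times\cF_J)\cap\cT_\eps$, with $Z_\eps=0$ if this set is empty. We show that
\begin{equation}\label{eq:chain}
\E Z_\eps\lesssim\sqrt{\eps a_J}+a_J.
\end{equation}
Uniformly in $\pi$, the term $E_\pi(\mu,\nu)$ is a Lipschitz function of the means of the bounded Hilbert-valued variables $(\|x\|^2,x,U_x)$ and $(\|y\|^2,y,V_y)$. Computing the variances of the empirical means gives $\E\max_{\pi\in\cA_J}|E_\pi(\widehat\mu_n,\widehat\nu_n)-E_\pi(\mu,\nu)|\lesssim n^{-1/2}$.

For $\tau=(\pi,\varphi)$, the rest of $\widehat F-F$ is
\[
S(\tau):=\int\varphi\,d(\widehat\mu_n-\mu)+\int\varphi^\pi\,d(\widehat\nu_n-\nu).
\]
Fix a representative in each part of each partition in Proposition~\ref{prop:local}. For $\tau\in(\cA_J\times\cF_J)\cap\cT_\eps$ and $j\leq J$, let $\tau_j$ represent the part of $\mathfrak P_j$ containing $\tau$, and set $\tau_{J+1}=\tau$. Then
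\[
S(\tau)=S(\tau_0)+\sum_{j=0}^J\bigl(S(\tau_{j+1})-S(\tau_j)\bigr).
\]
The point $\tau_0$ does not depend on $\tau$. The points $\tau_j,\tau_{j+1}$ lie in one part of $\mathfrak P_j$, and there are at most $\exp(Ch_j^{-d})$ such pairs; for $j=J$ this uses the size of $\cA_J\times\cF_J$. By (F4), \eqref{eq:supdiam} and \eqref{eq:L2diam},
\[
\E Z_\eps\lesssim n^{-1/2}+\sum_{j=0}^J\Bigl(v_j\sqrt{h_j^{-d}/n}+a_j\Bigr)
=n^{-1/2}+\sum_{j=0}^J\Bigl(\sqrt{\eps a_j}+\Lambda n^{-1/2}h_j^{\beta-d/2}+a_j\Bigr).
\]
Since $a_j$ increases geometrically, \eqref{eq:adm} yields \eqref{eq:chain}. The constant in \eqref{eq:chain} does not depend on $s$ or $L$.

\subsubsection*{Step 3: Error at a fixed resolution}
By \eqref{eq:chain}, there is $C_*\geq1$, depending only on the dimensions, such that $\E Z_\eps\leq\eps/16$ whenever $\eps\geq t:=C_*a_J$. Changing one observation changes $Z_\eps$ by at most $C/n$. By (F5) and $na_J^2\geq1$, the event that $Z_{2^kt}\leq2^kt/8$ for all integers $k\geq0$ fails with probability at most
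\[
\sum_{k\geq0}e^{-cn4^kt^2}\leq Ce^{-cna_J^2}.
\]
On this event, taking for each pair the least $k$ with $\Delta+\Gamma\leq2^kt$ gives $|\widehat F-F|\leq(t+\Delta+\Gamma)/4$ on $\cA_J\times\cF_J$. By \eqref{eq:gaps},
\[
-\tfrac54\Gamma-\tfrac14t\leq\widehat F-D_2^2\leq\tfrac54\Delta+\tfrac14t\qquad\text{on }\cA_J\times\cF_J.
\]
By Step~1, some $\pi\in\cA_J$ has $\Delta(\pi)\leq t$, and every $\pi\in\cA_J$ admits $\varphi\in\cF_J$ with $\Gamma(\pi,\varphi)\leq t$. The first fact bounds the min--max from above and the second bounds it from below. Hence, for admissible $J$,
\begin{equation}\label{eq:tail}
\mathbb P\bigl(|\widehat D_{n,J}-D_2^2|>2C_*a_J\bigr)\leq Ce^{-cna_J^2}.
\end{equation}

\subsubsection*{Step 4: Choosing the resolution}
We use Lepski's method~\cite{Lep} in the form of intersecting confidence intervals. Let $I_J$ be the closed interval with center $\widehat D_{n,J}$ and radius $2C_*a_J$. Take the least $J\leq J_+$ for which $\bigcap_{k=J}^{J_+}I_k$ is nonempty, and let $\widehat D_n$ be the left endpoint of this intersection. This definition does not involve $s$ or $L$. Since $\widehat D_n\in I_{J_+}$, its error is always $\lesssim1$.

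If no index is admissible, then $C_1r>1$ and \eqref{eq:upper} follows. Otherwise the admissible indices form an interval $J_*\leq J\leq J_+$, and $a_{J_*}\leq2^{d-2}C_1r$ because $a_0\leq C_1r$. If $D_2^2\in I_k$ for all $J\leq k\leq J_+$, then $\widehat D_n\in I_J$, so the error is at most $4C_*a_J$. Summing \eqref{eq:tail} over these $k$ gives
\[
\mathbb P\bigl(|\widehat D_n-D_2^2|>4C_*a_J\bigr)\lesssim e^{-cna_J^2}\lesssim\frac1{na_J^2}\qquad(J_*\leq J\leq J_+).
\]
Therefore
\[
\E|\widehat D_n-D_2^2|\lesssim a_{J_*}+\sum_{J=J_*}^{J_+}\frac{a_J}{na_J^2}\lesssim a_{J_*}+\frac1{na_{J_*}}\lesssim_{s,L}r,
\]
which is \eqref{eq:upper}.

\subsection{Proof of lower bounds}
We identify $\X$ with $\X\times\{0\}\subset\Y$. We need two lemmas, proved in Appendix~\ref{app:C}. The first is a version of the Procrustes comparison in \cite[Lemma~4.4]{ZGMS}.

\begin{lemma}\label{lem:proc}
Let $\mu,\nu\in\cP(\X)$, and let $\lambda$ be the least eigenvalue of the covariance matrix of $\mu$. There is an isometry $T$ of $\R^d$, sending the mean of $\nu$ to that of $\mu$, such that
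\[
\frac\lambda{2d}W_2^2(\mu,T_\sharp\nu)\leq D_2^2(\mu,\nu)\leq4W_2^2(\mu,\nu).
\]
\end{lemma}

The second supplies priors for the moment-matching method of~\cite{LNS}. The reduction from transport costs to $\ell^1$ functionals follows the idea of Niles-Weed and Rigollet~\cite{NWR}; paired atoms are used for this purpose in \cite[Section~3.1]{EOT}.

\begin{lemma}\label{lem:prior}
Let $k\geq2$ be an integer, $0<\kappa\leq1/3$ and $a=\kappa/k$. There are probability measures $P_0,P_1$ on $[-1,1]$ with equal moments up to order $2k$ such that $\int|\theta|\,dP_0\leq\frac92\kappa a$ and $P_1(|\theta|=a)\geq\frac12$.
\end{lemma}

\subsubsection*{Step 1: The parametric bound}
Let $\nu=\delta_0$, which satisfies (B) with $G=0$. Let $\mu_t$ have density $1+t((x_1-\frac12)^2-\frac1{12})$ for $t\in\{0,n^{-1/2}\}$. These densities satisfy (A) for large $L$, and
\[
D_2^2(\mu_t,\nu)=\iint\|x-x'\|^2\,d\mu_t\,d\mu_t=\frac d6+\frac t{90},\qquad\chi^2(\mu_t,\mu_0)=\frac{t^2}{180}.
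\]
Le Cam's two-point method gives the bound $cn^{-1/2}$. This proves \eqref{eq:lower} when $s\geq d-4$.

\subsubsection*{Step 2: A family of smooth densities}
Let $0<s<d-4$ and let $n$ be large. Put $h=(\log n/n)^{1/(s+d)}$, $q=h^{s+d}$ and $o=(\frac12,\dots,\frac12)$. Let $\chi$ be the probability density proportional to $(1-100\|x\|^2)_+^{\lceil s\rceil+1}$. Choose $N\asymp h^{-d}$ disjoint pairs $x_i^\pm$ of adjacent points in $h\mathbb Z^d\cap[\frac18,\frac14]^d$. All these points are at distance more than $1/2$ from $o$, and $Nq\to0$. For $\theta\in[-1,1]^N$, let $\mu_\theta$ have density
\[
f_\theta(x)=(1-2Nq)\chi(x-o)+h^s\sum_{i=1}^N\sum_\pm(1\pm\theta_i)\,\chi\Bigl(\frac{x-x_i^\pm}h\Bigr),
\]
and let $\nu$ be the measure with $\theta=0$. The bumps have disjoint supports. By scaling, $\|f_\theta\|_{C^s}$ and the Lipschitz constant of $f_\theta^{1/s}$ are $\lesssim_s1$. Since $(u+v)^s\leq2u^s+C_sv^s$ for $u,v\geq0$, we get $(\mu_\theta,\nu)\in\cM_s(L_0)$ for a suitable $L_0$. We claim that, for some $c_0=c_0(s,d)\in(0,1]$,
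\begin{equation}\label{eq:l1}
c_0qh^2\sum_i|\theta_i|\leq D_2^2(\mu_\theta,\nu)\leq4qh^2\sum_i|\theta_i|.
\end{equation}
The upper bound follows from Lemma~\ref{lem:proc} by translating mass $q|\theta_i|$ within the $i$th pair.

For the lower bound, let $T$ be the isometry from that lemma. Uniformly in $\theta$, the mean of $\mu_\theta$ tends to $o$ and its covariance tends to that of $\chi$. Thus $\lambda\gtrsim_s1$, and $T$ maps the central bump into the ball of radius $1/5$ about $o$. The images of the small bumps are at least $4h/5$ apart. So the ball of radius $h/5$ about any $x_i^\pm$ meets at most one of them, and has $T_\sharp\nu$-mass at most $q$. For one choice of sign, the concentric ball of radius $h/10$ has $\mu_\theta$-mass $q(1+|\theta_i|)$. Every coupling therefore moves at least $q|\theta_i|$ of this mass by at least $h/10$. Summing over $i$ proves \eqref{eq:l1}.

\subsubsection*{Step 3: Two priors}
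Apply Lemma~\ref{lem:prior} with $k=\lceil e^2\log n\rceil$ and $\kappa=c_0/600$, and put $\delta=c_0qh^2Na/8$. Under $\theta\sim P_1^{\otimes N}$, \eqref{eq:l1} gives $D_2^2(\mu_\theta,\nu)\geq2\delta$ with probability tending to one. Under $P_0^{\otimes N}$, the mean of $D_2^2(\mu_\theta,\nu)$ is at most $18\kappa qh^2Na\leq\delta/4$, so $D_2^2(\mu_\theta,\nu)\leq\delta$ with probability at least $3/4$.

To sample from $\mu_\theta$, first select the central bump or one of the pairs, each pair having probability $2q$. Within pair $i$, select a sign with probabilities $(1\pm\theta_i)/2$. Finally, draw a point from the selected bump. Only the signs depend on $\theta$. Given the first selections, the probability of a sign pattern is a product of polynomials in the $\theta_i$ of degrees $n_i$, where $n_i$ counts the observations in pair $i$. The two priors give this product the same mean if $\max_in_i\leq2k$. Since $\nu$ is fixed, the total variation distance between the two mixture laws of the data is at most
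\[
\mathbb P\bigl(\max_in_i>2k\bigr)\leq N\binom n{2k}(2q)^{2k}\leq N\Bigl(\frac{enq}k\Bigr)^{2k}\leq Ne^{-2k}\longrightarrow0.
\]
Given any estimator, consider the test that compares it with $3\delta/2$. Its two error probabilities sum to at least $1-o(1)$. Hence, under one of the priors, the estimator errs by at least $\delta/2$ with probability at least $3/8-o(1)$. As $\delta\gtrsim_sh^{s+2}/\log n\geq r_{d,s}(n)/\log n$, this completes the proof of \eqref{eq:lower}.

\subsubsection*{Step 4: The plug-in estimator}
Let $\mu=\nu$ be uniform on $\X$, with samples $(X_i)$ and $(Y_j)$. This pair lies in every $\cM_s(L)$, and $D_2(\mu,\nu)=0$. Choose $t\asymp n^{-1/d}$ so that a ball of radius $2t$ has volume $1/(4n)$. The isometries $T$ with $T(\X)\cap\X\neq\emptyset$ have a $t$-net, for the sup norm on $\X$, of size polynomial in $n$. Condition on $(Y_j)$ and fix $T$ in the net. By Hoeffding's inequality, with probability at least $1-e^{-n/8}$, at least half of the $X_i$ are farther than $2t$ from every $TY_j$. By a union bound, with probability tending to one, $W_2^2(\widehat\mu_n,T_\sharp\widehat\nu_n)\geq t^2/2$ for every isometry with $T(\X)\cap\X\neq\emptyset$. The covariance of $\widehat\mu_n$ tends to $I/12$, so Lemma~\ref{lem:proc} gives \eqref{eq:plugin}. \qed

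\appendix

\section{Proofs for Section~\ref{sec:concave}}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:cells}}
Consider the pairs $(x,p)$ in which $p$ is a supergradient of $\varphi$ at $x\in\X$ and $\|p\|\leq K$. Every $x$ occurs in some pair, by taking limits from the interior. Any two pairs satisfy $\langle x-x',p-p'\rangle\leq0$, and hence
\[
\|x-x'\|^2+\|p-p'\|^2\leq\|(x-p)-(x'-p')\|^2.
\]
The points $x-p$ lie in a bounded subset of $\R^d$. So a maximal $h$-separated family of pairs $(x_i,p_i)$ has at most $C_Kh^{-d}$ members.

Put $\ell_i(x)=\varphi(x_i)+\langle p_i,x-x_i\rangle\geq\varphi(x)$. Let $Q_i$ be the set of $x\in\X$ at which the index $i$ minimizes $\ell_i(x)+\|x-x_i\|^2$. After subtracting $\|x\|^2$, these functions are affine, and their slopes $p_i-2x_i$ are distinct by the same monotonicity. Thus the $Q_i$ are convex polytopes with disjoint interiors. Those with nonempty interior still cover $\X$.

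Given a pair $(x,p)$, choose $(x_k,p_k)$ within distance $h$ of it. Since $\varphi(x_k)\leq\varphi(x)+\langle p,x_k-x\rangle$,
\[
\ell_k(x)-\varphi(x)+\|x-x_k\|^2\leq\langle p_k-p,x-x_k\rangle+\|x-x_k\|^2\leq2h^2.
\]
For $x\in Q_i$, the same bound holds with $i$ in place of $k$. Hence $0\leq\ell_i-\varphi\leq2h^2$ on $Q_i$, and $\diam Q_i\leq2\sqrt2\,h$. \qed

\subsection{Proof of Lemma~\ref{lem:var}}
Subtracting the affine function, we assume $|\varphi_i|\leq\delta$. Put $u=\varphi_1-\varphi_2$.

\emph{Step 1: One dyadic interval.}
Let $Q=[0,1]$ and $I=[a,2a]$ with $0<a\leq1/4$. Write $\bar w=a^{-1}\int_Iw$, and let $\varphi_i'$ denote the right derivative. By concavity, $|\varphi_i'|\leq4\delta/a$ on $[a/2,5a/2]$. For $t\in I$ and $0<b\leq a/2$, using \eqref{eq:super} at $\xi=t\pm b$ gives
\[
\varphi_i'(t+b)-\frac{w(t)}b\leq p_i\leq\varphi_i'(t-b)+\frac{w(t)}b.
\]
Since also $\varphi_i'(t+b)\leq\varphi_i'(t)\leq\varphi_i'(t-b)$, we obtain
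\[
|u'(t)|\leq\zeta(t)+\frac{2w(t)}b+\sum_{i=1}^2\bigl(\varphi_i'(t-b)-\varphi_i'(t+b)\bigr).
\]
The integral over $I$ of the $i$th summand equals $\int_{a-b}^{a+b}\varphi_i'-\int_{2a-b}^{2a+b}\varphi_i'$, which is at most $16b\delta/a$. Therefore the oscillation of $u$ on $I$ is at most $\int_I\zeta+2a\bar w/b+32b\delta/a$. If $\bar w\leq\delta$, take $b=\frac a2\sqrt{\bar w/\delta}$ (let $b\downarrow0$ if $\bar w=0$). If $\bar w>\delta$, use $|u|\leq2\delta$. In both cases,
\begin{equation}\label{eq:osc}
\operatorname{osc}_Iu\leq\int_I\zeta+20\sqrt{\delta\bar w}.
\end{equation}

\emph{Step 2: The unit interval.}
Let $o_k$ be the oscillation of $u$ on $[2^{-k-1},2^{-k}]$ for $k\geq1$. By Cauchy--Schwarz, $(\sum_{i\leq k}o_i)^2\lesssim\sum_{i\leq k}2^{(k-i)/2}o_i^2$. With \eqref{eq:osc}, this gives
\[
\int_0^{1/2}\bigl(u(t)-u(\tfrac12)\bigr)^2dt\leq\sum_{k\geq1}2^{-k}\Bigl(\sum_{i\leq k}o_i\Bigr)^2\lesssim\sum_{i\geq1}2^{-i}o_i^2\lesssim\int_0^{1/2}(\delta w+\zeta^2)\,dt.
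\]
The other half of the interval is symmetric.

\emph{Step 3: Integration over chords.}
For general $Q$, put $H=\delta w+(\diam Q)^2\zeta^2$. The hypotheses restrict to each chord $I$ of $Q$, by projecting $p_1,p_2$ onto its direction. Parametrize $I$ by arc length and let $\ell$ be its length. After rescaling, Step~2 gives
\[
\iint_{I^2}(u(t)-u(t'))^2|t-t'|^{d-1}\,dt\,dt'\lesssim\ell^d\int_IH\,dt\lesssim\iint_{I^2}H(t)|t-t'|^{d-1}\,dt\,dt'.
\]
The last step uses $\int_I|t-t'|^{d-1}dt'\geq(\ell/2)^d/d$. Write $x=z+t\omega$ and $x'=z+t'\omega$, with $\omega$ in a hemisphere and $z\perp\omega$. By polar coordinates for $x'-x$, we have $dx\,dx'=|t-t'|^{d-1}dt\,dt'\,dz\,d\omega$. Integrating over $(z,\omega)$ yields
\[
\iint_{Q^2}(u(x)-u(x'))^2\,dx\,dx'\lesssim|Q|\int_QH\,dx.
\]
The left side equals $2|Q|\min_a\int_Q(u-a)^2dx$. \qed

\section{Proofs for Section~\ref{sec:dual}}\label{app:B}

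\subsection{Proof of Proposition~\ref{prop:dual}}
Put $B(\sigma,\sigma')=\iint\|x-x'\|\|y-y'\|\,d\sigma\,d\sigma'$. Since $\gamma-\pi$ has total mass zero, expanding $(A-\|x-x'\|)(A-\|y-y'\|)$ gives
\[
\|M_\gamma-M_\pi\|^2=B(\gamma-\pi,\gamma-\pi)+A\Bigl\|\int U\,d(\mu-\pi_\X)\Bigr\|^2+A\Bigl\|\int V\,d(\nu-\pi_\Y)\Bigr\|^2.
\]
Also, $\dis(\gamma)$ equals the first two terms of $E_\pi$ minus $2B(\gamma,\gamma)$, and $\int c_\pi\,d\sigma=-4B(\sigma,\pi)$. These identities give \eqref{eq:square}.

A minimum of concave $K$-Lipschitz functions is again concave and $K$-Lipschitz. So, after adding a constant, an optimal Kantorovich potential for $c_\pi$ lies in $\cF$. Finally, the right side of \eqref{eq:square} is at least $D_2^2(\mu,\nu)$, with equality when $\pi=\gamma$ is an optimal GW coupling. \qed

\subsection{Proof of Lemma~\ref{lem:rho}}
Let $S_x=\sgn(\,\cdot-x)\in L^2(\X;\R^d)$. We have $\|\sgn v-\sgn v'\|\leq2\|v-v'\|/\|v\|$, and $\|v\|^{-2}$ is locally integrable because $d\geq3$. Thus $x\mapsto S_x$ is Lipschitz. Using Hilbert direct sums and tensor products, define
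\[
\Theta(x,y)=(1,U_x,S_x)\otimes(1,V_y),\qquad\rho(\pi,\pi')=\Bigl\|\int\Theta\,d(\pi-\pi')\Bigr\|.
\]
The map $\Theta$ is bounded and $1/2$-H\"older, so its range has covering numbers $\lesssim\delta^{-2(d+d_y)}$. Applying (F2) at $\delta=h^{d/2+\eta}$ gives the entropy bound.

The vector $M_\pi-M_{\pi'}$ is a component of $\int\Theta\,d(\pi-\pi')$. The bound on the costs follows from
\[
\|x-x'\|\|y-y'\|=\bigl\langle(A,-U_x,0)\otimes(A,-V_y),\Theta(x',y')\bigr\rangle.
\]
Since $\|y-y'\|=\langle(A,-V_y),(1,V_{y'})\rangle$, the bound on the supergradients holds with
\[
\zeta(x)=4\sqrt{A^2+A}\,\Bigl\|\int\sgn(x-x')\otimes(1,V_{y'})\,d(\pi-\pi')(x',y')\Bigr\|.
\]
Up to the constant factor, the $L^2(\X)$ norm of $\zeta$ is the norm of the component $\int S_{x'}\otimes(1,V_{y'})\,d(\pi-\pi')$. \qed

\subsection{Proof of Proposition~\ref{prop:local}}
\emph{Step 1: A common transport plan.}
Let $(\pi_1,\varphi_1),(\pi_2,\varphi_2)\in\cT_\eps$. Write $\rho=\rho(\pi_1,\pi_2)$ and $D_2^2=D_2^2(\mu,\nu)$, and define the slacks
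\[
w_i(x,y):=c_{\pi_i}(x,y)-\varphi_i(x)-\varphi_i^{\pi_i}(y)\geq0.
\]
Let $\gamma\in\Pi(\mu,\nu)$ be optimal for $c_{\pi_1}$. Then $\int w_1\,d\gamma=\Gamma(\pi_1,\varphi_1)$. By \eqref{eq:square} and \eqref{eq:gaps},
\begin{align*}
\Delta(\pi_1)&=\dis(\gamma)-D_2^2+2\|M_\gamma-M_{\pi_1}\|^2,\\
\int w_2\,d\gamma&=\dis(\gamma)-D_2^2+2\|M_\gamma-M_{\pi_2}\|^2-\Delta(\pi_2)+\Gamma(\pi_2,\varphi_2).
\end{align*}
Since $\dis(\gamma)\geq D_2^2$, the second line is at most $2\Delta(\pi_1)+4\rho^2+\Gamma(\pi_2,\varphi_2)$. Hence
\begin{equation}\label{eq:slack}
\int(w_1+w_2)\,d\gamma\leq3\eps+4\rho^2.
\end{equation}
For all $x,\xi\in\X$ and $y\in\Y$, concavity of the cost gives
\[
\varphi_i(\xi)\leq c_{\pi_i}(\xi,y)-\varphi_i^{\pi_i}(y)\leq\varphi_i(x)+\langle p_{\pi_i}(x,y),\xi-x\rangle+w_i(x,y).
\]
Average this over the conditional law $\gamma_x$ of $y$ given $x$, chosen as a probability kernel defined for every $x$. We obtain \eqref{eq:super} on $\X$, with $w(x)=\int(w_1+w_2)\,d\gamma_x$ and with $\zeta$ from Lemma~\ref{lem:rho}. If $s>0$, then $f\leq L$, and so
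\begin{equation}\label{eq:wz}
\int(w+\zeta^2)\,d\mu\lesssim\eps+L\rho^2.
\end{equation}

\emph{Step 2: Oscillation within the cells.}
Let $j\geq1$ and $h=h_j$. Call a subset of $\cT_\eps$ a \emph{$j$-cluster} if any two of its members satisfy
\[
\|\varphi_1-\varphi_2\|_\infty\leq h^2,\qquad\rho(\pi_1,\pi_2)\leq h^{d/2+\eta}.
\]
In particular, $\rho\leq h^\beta\leq h^2$. By (F1) and Lemma~\ref{lem:rho}, every subset of $\cT_\eps$ splits into at most $\exp(Ch^{-d})$ $j$-clusters. By \eqref{eq:transform}, the bound \eqref{eq:supdiam} holds in each. For $j=0$, both \eqref{eq:supdiam} and \eqref{eq:L2diam} hold because $\cF$ and $\cG$ are bounded and $v_0\geq1$. If $s=0$, then $v_j\geq h_j^2$, and successive splitting into clusters proves the proposition. Assume from now on that $s>0$.

Fix a $j$-cluster, and apply Lemma~\ref{lem:cells} to one of its potentials. On each cell, all its potentials are within $3h^2$ of one affine function. Let $\mathsf P$ be the orthogonal projection in $L^2(\mu)$ onto the functions that are constant on each cell. Its rank is $\lesssim h^{-d}$. Let $u=\varphi_1-\varphi_2$ for two members of the cluster.

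If a cell $Q$ satisfies $\sup_Qf<4\inf_Qf$, then Lemma~\ref{lem:var} and Step~1 give
\[
\int_Q(u-\mathsf Pu)^2\,d\mu\leq\sup_Qf\cdot\min_a\int_Q(u-a)^2\,dx\lesssim h^2\int_Q(w+\zeta^2)\,d\mu.
\]
On any other cell, \eqref{eq:flat} gives $\sup_Qf\leq\frac12\sup_Qf+L(3h)^s$, so $f\leq2\Lambda^2h^s$ there. Since $|u|\leq h^2$, these cells contribute at most $2\Lambda^2h^{s+4}$ in total. Summing and using \eqref{eq:wz}, we get
\begin{equation}\label{eq:resid}
\|u-\mathsf Pu\|_{L^2(\mu)}^2\lesssim h^2(\eps+Lh^{2\beta})+\Lambda^2h^{s+4}\lesssim v_j^2.
\end{equation}

\emph{Step 3: Construction of the partitions.}
Choose $C_0$, depending only on the dimensions, so that \eqref{eq:resid} reads $\|u-\mathsf Pu\|_{L^2(\mu)}\leq C_0v_j/2$, and so that $\cF$ has sup-norm diameter at most $C_0$. We construct $\mathfrak P_j$ inductively so that the potentials $\varphi$ in each part have $L^2(\mu)$ diameter at most $C_0v_j$. This holds for $j=0$.

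Given $\mathfrak P_{j-1}$, split each part into $j$-clusters. Within a cluster, the functions $\mathsf P\varphi$ lie in a Euclidean space of dimension $\lesssim h_j^{-d}$. They form a set of diameter at most $C_0v_{j-1}\leq2^dC_0v_j$, since $\beta\leq d$. By the volume bound, the cluster splits into at most $\exp(Ch_j^{-d})$ sets on which this diameter is at most $C_0v_j/2$. Let these sets form $\mathfrak P_j$. The triangle inequality gives the required diameter. Also $\log|\mathfrak P_j|\leq\log|\mathfrak P_{j-1}|+Ch_j^{-d}$, so $\log|\mathfrak P_j|\lesssim h_j^{-d}$.

\emph{Step 4: Transfer to $\Y$.}
Take two members of a part of $\mathfrak P_j$, where $j\geq1$, and let $\gamma,w_1,w_2$ be as in Step~1. We have
\[
(\varphi_1^{\pi_1}-\varphi_2^{\pi_2})(y)=(c_{\pi_1}-c_{\pi_2})(x,y)-(\varphi_1-\varphi_2)(x)-(w_1-w_2)(x,y).
\]
The first term on the right is uniformly $\lesssim h_j^\beta$. Together with \eqref{eq:supdiam}, this shows $\|w_1-w_2\|_\infty\lesssim h_j^2$. The slacks are nonnegative, so \eqref{eq:slack} gives
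\[
\int(w_1-w_2)^2\,d\gamma\lesssim h_j^2\int(w_1+w_2)\,d\gamma\lesssim v_j^2.
\]
Taking $L^2(\gamma)$ norms in the identity and using Step~3, we conclude that $\|\varphi_1^{\pi_1}-\varphi_2^{\pi_2}\|_{L^2(\nu)}\lesssim v_j$. \qed

\subsection{Proof of Proposition~\ref{prop:sieve}}
Write $h=h_J$. Let $\cA_J$ be an $h^{d/2+\eta}$-net for $\rho$, of the size given by Lemma~\ref{lem:rho}. Using \eqref{eq:square} with an optimal GW coupling $\gamma$ and a net point $\pi$ near it, we get $\min_{\cA_J}\Delta\leq2h^d\leq2h^{s_0+2}$. Include in $\cF_J$ an $h^2$-net of $\cF$. By \eqref{eq:transform}, this gives $\min_{\cF_J}\Gamma(\pi,\cdot)\leq2h^2$, which settles the case $s_0=0$.

For $d\geq5$ we add further potentials to handle $s>0$. H\"older norms on a cube are monotone in the exponent up to constants, so the norm bounds in (A) and (B) hold with $s_0$ in place of $s$ and a larger $L$. Since $\Gamma$ is bounded, it suffices to verify \eqref{eq:sieve} when $J$ exceeds a threshold depending on $s$, $L$ and the dimensions.

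\emph{Step 1: One net for all H\"older balls.}
For each $m\leq d_y$, we construct a set $\mathcal S_m$ of bounded functions on $[0,1]^m$ with $\log|\mathcal S_m|\lesssim h^{-d}$ and the following property. If $0<t\leq d_y$, $\|g\|_{C^t}\leq L$ and $J$ is large in terms of $t$ and $L$, then
\begin{equation}\label{eq:holder}
\min_{g_0\in\mathcal S_m}\|g-g_0\|_\infty\lesssim_{t,L}h^{td/m}.
\end{equation}
Let $k=\lfloor Jd/m\rfloor$. For $0\leq j\leq k$, let $\mathcal V_j$ be the space of functions that are polynomials of degree at most $d_y$ on each dyadic cube of side $2^{-j}$. Its sup-norm unit ball has a $2^{-(d_y+1)(k-j)}$-net of log-cardinality $\lesssim2^{jm}(1+k-j)$. Let $\mathcal S_m$ consist of the sums $\sum_{j=0}^k2^{i_j}u_j$, with $u_j$ in the $j$th net and integers $|i_j|\leq d_yk$. Then $\log|\mathcal S_m|\lesssim2^{km}\leq h^{-d}$.

Taylor's theorem gives $q_j\in\mathcal V_j$ such that, with $q_{-1}=0$, both $\|g-q_j\|_\infty$ and $\|q_j-q_{j-1}\|_\infty$ are at most $C_{t,L}2^{-jt}$, where $C_{t,L}\geq1$. Take $i_j=\lceil\log_2C_{t,L}-jt\rceil$, which is allowed for large $J$, and approximate $2^{-i_j}(q_j-q_{j-1})$ in the $j$th net. The total error is
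\[
\lesssim_{t,L}2^{-kt}+\sum_{j=0}^k2^{-jt}2^{-(d_y+1)(k-j)}\lesssim2^{-kt},
\]
which proves \eqref{eq:holder}.

\emph{Step 2: Gaining the factor $h^2$.}
Consider all maps $G_0:[0,1]^m\to\Y$ whose coordinates are elements of $\mathcal S_m$ truncated to $[0,1]$. For each of them, let $T\subset L^2([0,1]^m)$ consist of the functions $\psi\circ G_0$, with $\psi$ in a fixed minimal $h^2$-net of $\cG$. By \eqref{eq:entropy}, the metric entropy of $T$ at radius $\delta$ is $\lesssim\min\{\delta^{-d/2},h^{-d}\}$. Apply (F3) in the span of $T$. Since $d>4$, Dudley's bound gives $W\lesssim h^{2-d/2}$. By the dual Sudakov inequality, the unit ball of the span contains an $h^2$-net $\Omega(G_0)$ for $\|\cdot\|_T$ with $\log|\Omega(G_0)|\lesssim h^{-d}$.

Orthogonal projection onto the span does not change inner products with $T$. So for every $\omega$ in the unit ball of $L^2([0,1]^m)$, some $\omega_0\in\Omega(G_0)$ satisfies
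\begin{equation}\label{eq:sudakov}
\sup_{\psi\in\cG}\Bigl|\int(\psi\circ G_0)(\omega-\omega_0)\,du\Bigr|\leq h^2+h^2\|\omega-\omega_0\|_{L^1}\leq3h^2.
\end{equation}
Let $\mathcal D_\Y$ be the set of signed measures
\[
\nu'=(G_0)_\sharp\bigl((g_0+2^i\omega_0)\,du\bigr),
\]
with $m$ and $G_0$ as above, $g_0\in\mathcal S_m$, $\omega_0\in\Omega(G_0)$, and $i$ an integer with $|i|\leq dJ$. Then $\log|\mathcal D_\Y|\lesssim h^{-d}$.

Let $\nu=G_\sharp(g\,du)$ be as in (B). The exponents $s_0m/d$ and $(s_0+2)m/d$ are at most $d_y$. For large $J$, \eqref{eq:holder} therefore provides $G_0$, $g_0$ and an allowed $i$ with
\[
\|G-G_0\|_\infty\lesssim_{s,L}h^{s_0+2},\qquad\|g-g_0\|_\infty\leq2^i\lesssim_{s,L}h^{s_0}.
\]
Applying \eqref{eq:sudakov} to $\omega=2^{-i}(g-g_0)$, we find $\nu'\in\mathcal D_\Y$ with
\[
\sup_{\psi\in\cG}\Bigl|\int\psi\,d(\nu-\nu')\Bigr|\leq K\|G-G_0\|_\infty+3h^22^i\lesssim_{s,L}h^{s_0+2}.
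\]
Repeat the construction with $(\X,\cF)$ in place of $(\Y,\cG)$, viewing $\mu$ as the image of $f\,dx$ under the identity. This gives a set $\mathcal D_\X$ with $\log|\mathcal D_\X|\lesssim h^{-d}$ that approximates $\mu$ on $\cF$ to the same accuracy.

\emph{Step 3: The potentials.}
For each $(\pi,\mu',\nu')\in\cA_J\times\mathcal D_\X\times\mathcal D_\Y$, add to $\cF_J$ a maximizer of $\int\varphi\,d\mu'+\int\varphi^\pi\,d\nu'$ over the compact set $\cF$. The resulting set does not depend on $s$ or $L$, and $\log|\cF_J|\lesssim h^{-d}$. For the measures $\mu',\nu'$ found in Step~2, this objective is uniformly within $C_{s,L}h^{s_0+2}$ of the one for $\mu,\nu$. Its maximizer thus has $\Gamma(\pi,\varphi)\leq2C_{s,L}h^{s_0+2}$. \qed

\section{Proofs for Section~\ref{sec:proof}}\label{app:C}

\subsection{Proof of Lemma~\ref{lem:proc}}
The upper bound follows from $|\|x-x'\|-\|y-y'\||\leq\|x-y\|+\|x'-y'\|$.

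For the lower bound, let $(X,Y)$ follow an optimal GW coupling, and center both variables. By polar decomposition, we can apply an orthogonal map to $Y$ so that $\E XY^\top$ is symmetric and positive semidefinite. These operations define $T$, and $W_2^2(\mu,T_\sharp\nu)\leq\E\|X-Y\|^2$.

Put $P=X+Y$ and $R=X-Y$, and let primes denote an independent copy. Then
\[
H:=\|X-X'\|^2-\|Y-Y'\|^2=\langle P,R\rangle+\langle P',R'\rangle-\Xi,\qquad\Xi:=\langle P,R'\rangle+\langle R,P'\rangle.
\]
The variable $\Xi$ has conditional mean zero given either copy. The matrix $\E PR^\top=\E XX^\top-\E YY^\top$ is symmetric, and $\E PP^\top\succeq\E XX^\top\succeq\lambda I$. Hence
\[
\E H^2\geq\E\,\Xi^2=2\tr\bigl(\E PP^\top\,\E RR^\top\bigr)+2\tr\bigl((\E PR^\top)^2\bigr)\geq2\lambda\,\E\|X-Y\|^2.
\]
Finally, $\E H^2\leq4d\,D_2^2(\mu,\nu)$, because both supports have diameter at most $\sqrt d$. \qed

\subsection{Proof of Lemma~\ref{lem:prior}}
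Let $u_0,\dots,u_k$ be the ordered extremal points of the degree-$k$ Chebyshev polynomial transplanted to $[k^{-2},1]$, and let $\ell_0,\dots,\ell_k$ be the Lagrange basis for these nodes. Since $0<a^2<k^{-2}$, the numbers $\ell_j(a^2)$ alternate in sign. So $\sum_j|\ell_j(a^2)|$ is the absolute value of the transplanted polynomial at $a^2$. With $z=(k^2+1)/(k^2-1)$, this gives
\[
\sum_j|\ell_j(a^2)|\leq\bigl(z+\sqrt{z^2-1}\bigr)^k=\Bigl(\frac{k+1}{k-1}\Bigr)^k\leq9.
\]
Put $\omega_j=a^2\ell_j(a^2)/u_j$. Then
\[
\sum_j|\omega_j|\leq9\kappa^2\leq1,\qquad\sum_j|\omega_j|\sqrt{u_j}\leq9\kappa a,\qquad\sum_j\omega_ju_j^i=a^{2i}\quad(1\leq i\leq k).
\]
Define symmetric laws $P_0,P_1$ as follows. Under $P_0$, let $|\theta|=\sqrt{u_j}$ with probability $\omega_j^+/2$. Under $P_1$, let $|\theta|=\sqrt{u_j}$ with probability $\omega_j^-/2$, and let $|\theta|=a$ with probability $1/2$. In both cases, put the remaining mass at $0$, which the first inequality permits. Odd moments vanish, and even moments agree up to order $2k$ by the last identity. The second inequality bounds $\int|\theta|\,dP_0$. \qed

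\end{document}
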